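# How many neurons can convolutional spike sorting separate?

Claude

*Autonomous unpublished manuscript*

### Comb shapes, a sharp correlation bound and limits for every decoder

**Abstract.** Convolutional spike sorting recovers the firing times of $N$ neurons from $E$ electrodes, given spike shapes of length $\ell$. Dragoni, Flamary, Lounici and Reynaud-Bouret proved that the Lasso finds the exact firing times under a refractory period and a correlation condition on the shapes. We determine how far this guarantee can be pushed when the shapes are the best possible. For $E$ at most polynomial in $\ell$, the largest $N$ compatible with their condition has order $E\ell/\log^2\ell$. The Lasso itself can sort all binary refractory spike trains of order $E\ell/\log\ell$ neurons, when the correlations between the noise and the normalized shapes are bounded by a small constant. No decoder improves on this order.

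The first result comes from a bound on sequence sets. When autocorrelation sidelobes are bounded by a fixed constant and cross-correlations lie below the Welch level by an explicit margin, we find the maximal size of the set up to constant factors. In this range we improve Sarwate's inequality by at least two logarithmic factors. Finally, on a lattice array with Poisson neurons of fixed density, sorting with the above guarantee needs spikes of length $\log E$, while the correlation condition needs length $\log E\log\log E$. Both orders are attained.

## 1 Introduction

An extracellular electrode records several neurons at once. Each neuron leaves a characteristic shape in the recording whenever it fires, and *spike sorting* is the task of recovering who fired and when. The difficult events are synchronizations, in which many shapes overlap. Convolutional models treat them as linear superpositions and reduce sorting to sparse regression [5].

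Dragoni, Flamary, Lounici and Reynaud-Bouret [4] solve the resulting Lasso problem with a sliding window algorithm. Their support recovery theorem covers arbitrary synchronizations and recordings of any length, and their complexity theorem builds on it. For shapes of unit energy, both require
$$2\rho+4N\varepsilon<1.$$
Here $\rho$ bounds the correlation of a shape with its own shifts, and $\varepsilon$ bounds the correlations between different neurons. The authors point out that the factor $N$ is conservative. This raises two questions. How many neurons can satisfy the condition? How many more could a better analysis, or a better estimator, handle?

Earlier work suggests a square-root answer. Papyan, Sulam and Elad [12] guarantee recovery when the number of overlapping spikes is at most of the order of the inverse mutual coherence. On one electrode, Welch's bound [18] limits this to $O(\sqrt\ell)$ spikes. Restricted isometry results for random convolutions [9] avoid the square root, but they concern the total sparsity and the Euclidean error, and do not give exact supports in noise.

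The condition of [4] is different because it lets $\rho$ be a constant while $\varepsilon$ is very small. The classical tool for unequal tolerances is Sarwate's inequality [13], which here gives $N=O(E\ell)$. The weighted second moment arguments of Levenshtein [10] and of Liu, Guan and Mow [11] sharpen the constants in bounds of this kind. For pairs of sequences, the mean square trade-off is treated by Katz and Moore [7]. To our knowledge, the maximal number of sequences with constant $\rho$ and very small $\varepsilon$ was not known, even in order of magnitude.

In this paper we determine that order. With $L=\log(1/(\varepsilon\sqrt E))$, it is
$$E\left(1+\frac{\ell/L}{\log(2+\ell/L)}\right),$$
provided that $\rho>0$ is fixed and $\rho+\varepsilon\sqrt{2E\ell}$ stays below $1$ by a fixed margin. For $E$ polynomial in $\ell$, it follows that the condition of [4] admits order $E\ell/\log^2\ell$ neurons and no more. We then show that the Lasso can sort order $E\ell/\log\ell$ neurons, and that no decoder does better if it must recover every refractory train at a fixed noise level. In this range, the number of neurons covered by [4] can therefore be increased by exactly one logarithmic factor.

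Section 2 sets up the model and Section 3 introduces the shapes that attain our bounds. Section 4 states the results, including their consequences for large electrode arrays. All proofs are collected in Section 5.

## 2 Physical model & assumptions

### 2.1 Convolutional model

Let $E\ge1$ and $\ell\ge2$. A *shape* is a map $w:\mathbb Z\to\mathbb R^E$ supported on $\{0,\dots,\ell-1\}$, with $\sum_t|w(t)|^2=1$. Given shapes $w_1,\dots,w_N$, let $H$ be the matrix with columns $h_{n,t}=w_n(\cdot-t)$, for $1\le n\le N$ and $1\le t\le T$. We keep all $T+\ell-1$ samples, so that no column is truncated. The recording and the Lasso estimator are
$$y=Ha^\star+\xi,\qquad \hat a\in\operatorname*{argmin}_a\ \|y-Ha\|_2^2+2\lambda\|a\|_1 .$$

The train $a^\star$ is *refractory* if two nonzero entries belonging to the same neuron are at least $\ell+1$ samples apart. Different neurons may fire together. This is how Assumption 1 is used in [4].

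The analysis of [4] uses the noise only through a bound on $\|H^\top\xi\|_\infty$. This motivates the following definition.

**Definition 1.** A family of shapes is *sortable at level $z$* if, for some $T\ge\ell$, there is a decoder that returns $a^\star$ from $y$ for every refractory $a^\star\in\{0,1\}^{NT}$ and every $\xi$ with $\|H^\top\xi\|_\infty\le z$.

### 2.2 Correlation assumptions

Put $R_{nn'}(\tau)=\sum_t\langle w_n(t),w_{n'}(t+\tau)\rangle$ and $\varepsilon_{nn'}=\max_\tau|R_{nn'}(\tau)|$. We use three parameters:
$$\rho(w)=\max_n\max_{\tau\ne0}|R_{nn}(\tau)|,\qquad \varepsilon(w)=\max_{n\ne n'}\varepsilon_{nn'},\qquad \mu(w)=\max_n\sum_{n'\ne n}\varepsilon_{nn'} .$$

Theorems 2 and 4 of [4] assume $\underline c>2\rho\overline c+4\epsilon\mathcal N$, where the energies of the shapes lie in $[\underline c,\overline c]$. After each shape is normalized, this implies
$$2\rho(w)+4\mathcal N\varepsilon(w)<1. \tag{1}$$
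For unit energies the two conditions are equivalent. In general $\mathcal N=N$. For arrays with a subcritical density of neurons, $\mathcal N=b\log^2(E/\alpha)$, where $b$ is a constant and $\alpha$ is the failure probability.

### 2.3 Notation

The function
$$\varphi(x)=1+\frac{x}{\log(2+x)},\qquad x\ge0,$$
is increasing, and $\varphi(ax)\le a\varphi(x)$ for $a\ge1$. The letters $c$ and $C$ denote positive constants, which are absolute unless stated otherwise.

On the circle $\mathbb T=\mathbb R/\mathbb Z$ we write $\mathrm e(\theta)=e^{2\pi i\theta}$, $\|\theta\|$ for the distance to $0$, and $|A|$ for Lebesgue measure. The Fourier transform of a shape is $W_n(\theta)=\sum_tw_n(t)\mathrm e(t\theta)\in\mathbb C^E$. Its *spectrum* is $P_n=|W_n|^2$.

## 3 Comb shapes

**Principle of the construction.** Shapes with almost disjoint spectra have small cross-correlations at every lag. However, a shape confined to one narrow band resembles some of its own shifts, so its firing time is ambiguous. We therefore give each neuron a *comb*: a logarithmic number of narrow bands at irregular positions. The irregularity controls $\rho$, and the decay between the bands controls $\mu$.

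**Proposition 1.** *For each $\rho\in(0,1)$ there is $c_\rho>0$ with the following property. For all integers $\ell,q\ge2$ there are $K$ shapes on one electrode, with $c_\rho\varphi(\ell/q)\le K\le\ell$, such that*
$$\rho(w)\le\rho,\qquad \mu(w)\le\rho e^{-q}.$$

We prove this in Section 5.1. Placing a copy of the family on each of $E$ electrodes gives $EK$ shapes with the same bounds. We call this the *direct sum*.

**Comparison with similar approaches.** Separating users in frequency is classical, and comb spectra are used in sequence design (see for instance [15]). The fact that logarithmically many random frequencies give small exponential sums is also classical; compare [1]. Our shapes have finite length, so their spectra cannot be exactly disjoint. Proposition 1 quantifies the cost of making them nearly disjoint, and Theorem 1 will show that this cost is unavoidable.

## 4 Mathematical results

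### 4.1 Control of the number of shapes

Let $N_{\max}(E,\ell,\rho,\varepsilon)$ be the largest size of a family with $\rho(w)\le\rho$ and $\varepsilon(w)\le\varepsilon$.

**Theorem 1.** *Let $\rho,\kappa\in(0,1)$ and $\varepsilon>0$ satisfy*
$$\rho+\varepsilon\sqrt{2E\ell}\le1-\kappa, \tag{2}$$
*and put $L=\log\frac1{\varepsilon\sqrt E}$. Then*
$$c_\rho\,E\,\varphi(\ell/L)\ \le\ N_{\max}(E,\ell,\rho,\varepsilon)\ \le\ C_\kappa\,E\,\varphi(\ell/L),$$
*where $c_\rho>0$ depends only on $\rho$, and $C_\kappa$ only on $\kappa$.*

Section 5.2 contains the proof. The proof of the upper bound applies unchanged to complex sequences.

For comparison, the second moment argument of [13], written for $E$ channels, gives
$$N\le E\,\frac{1+2(\ell-1)\rho^2}{1-E(2\ell-1)\varepsilon^2}.$$
For fixed $\rho$ and $\kappa$ this has order $E\ell$, however small $\varepsilon$ is. Since (2) forces $L\ge\frac12\log(2\ell)$, Theorem 1 always gives $N\le C_\kappa E\ell/\log^2\ell$. It also describes the decrease of $N_{\max}$ to order $E$ as $\varepsilon\to0$.

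The two factors have different origins. The factor $L$ appears because a spectral peak needs a band of width about $L/\ell$ to decay by $e^{-L}$. The other logarithm appears because a spectrum with few peaks belongs to an almost periodic shape.

Some restriction like (2) is needed. By Hoeffding's inequality, there are $N$ shapes with entries $\pm(E\ell)^{-1/2}$ for which $\rho(w)$ and $\varepsilon(w)$ are at most $\sqrt{2\log(5N^2\ell)/(E\ell)}$. So, slightly above the Welch level $(2E\ell)^{-1/2}$, the size can be any fixed power of $E\ell$.

**Corollary 1.** *The largest $N$ for which some family satisfies (1) with $\mathcal N=N$ lies between two absolute constant multiples of*
$$E\,\varphi\!\left(\frac{\ell}{\log(E\ell)}\right).$$
*In particular, it has order $E\ell/\log^2\ell$ when $E$ is bounded by a fixed power of $\ell$.*

This is proved in Section 5.3. Families of this size must have uneven spectra. Indeed, if every spectrum is bounded by $h$, then (1) and Lemma 1 below give $N\le Eh+\sqrt{E\ell/8}$.

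### 4.2 Limits of the Lasso and of all other decoders

**Theorem 2.** *Let $E\ge1$ and $\ell\ge2$.*

1. *There is a family of $N\ge cE\ell/\log\ell$ shapes with the following property. Let $T\ge1$ and $z>0$, let $a^\star$ be refractory with real amplitudes, and let $\|H^\top\xi\|_\infty\le z$. Then the Lasso with $\lambda=3z$ has a unique solution, and*
$$\operatorname{Supp}(\hat a)\subset\operatorname{Supp}(a^\star),\qquad\|\hat a-a^\star\|_\infty<5z. \tag{3}$$
*For binary trains and $z\le1/5$, the two supports are equal.*

2. *Every family that is sortable at a level $z\in(0,1]$ satisfies*
$$N\le C\log(2/z)\,\frac{E\ell}{\log\ell}.$$

3. *Suppose instead that the noise is i.i.d. centered Gaussian with variance $\sigma^2>0$, and that $T\ge\ell$. If some decoder recovers each binary refractory train with probability at least $1/2$, then*
$$N\le C\log\Big(2+\frac1{\sigma^2\log\ell}\Big)\frac{E\ell}{\log\ell}.$$

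The three parts are proved in Section 5.4.

At any fixed level $z\le1/5$, the Lasso is thus optimal up to a constant factor among all decoders, whatever their running time. By Corollary 1, condition (1) loses a factor of order $\log(E\ell)$ whenever $\log E\le\sqrt\ell$. The loss disappears when $N\varepsilon(w)$ is replaced by $\mu(w)$.

In Gaussian noise, a union bound gives $\|H^\top\xi\|_\infty\le1/5$ with probability at least $1-\alpha$ as soon as $\sigma^{-2}\ge50\log(2NT/\alpha)$. Parts 1 and 3 therefore also match when $E$ and $T$ are polynomial in $\ell$ and $\sigma^{-2}$ is a large constant multiple of $\log\ell$.

### 4.3 Consequences for multielectrode arrays

We use the spatial model of [4]. The $E$ electrodes form a $\sqrt E\times\sqrt E$ grid of mesh $\delta$. The neurons are the points of a planar Poisson process of intensity $\gamma$ that lie at distance less than $r_0$ from some electrode. A family of shapes is *local* if each shape vanishes on the electrodes at distance $r_0$ or more from its neuron. The shapes may be chosen after the positions are known.

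**Theorem 3.** *Fix $\gamma,\delta,r_0,b>0$, $\alpha\in(0,1)$ and $z\in(0,1/5]$. There are constants $c,C>0$, depending on these parameters, such that the following holds with probability tending to $1$ as $E\to\infty$.*

1. *If $\ell\ge C\log E$, some local family has the Lasso guarantee of Theorem 2(1). If $\ell\le c\log E$, no local family is sortable at level $z$.*
2. *Let $\mathcal N=b\log^2(E/\alpha)$. If $\ell\ge C\log E\log\log E$, some local family satisfies (1). If $\ell\le c\log E\log\log E$, none does.*

The argument is in Section 5.5.

These orders are the same on both sides of the percolation threshold, because they are set by the most crowded electrode. Part 2 also shows that the subcritical theorems of [4] cannot be applied with $\ell$ and $\alpha$ fixed and $E\to\infty$. Their hypothesis then fails with probability tending to $1$, whatever the local shapes. Part 1 shows that no other hypothesis can give recovery of all trains at a fixed noise level in that limit.

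## 5 Proofs

### 5.1 Proof of Proposition 1

Let $m=\lfloor\ell/(2q)\rfloor$. If $m$ is below a constant depending on $\rho$, then $\varphi(\ell/q)$ is bounded and a single unit impulse suffices. So we assume that $m$ is large.

**One band.** The function $F(\theta)=\big(\frac{\sin\pi m\theta}{m\sin\pi\theta}\big)^2$ is a trigonometric polynomial of degree $m-1$, and $F(\theta)\le(2m\|\theta\|)^{-2}$. For $|\theta|\le1/(4m\sqrt q)$ we have
$$F(\theta)\ge1-\frac{(\pi m\theta)^2}3\ge1-\frac1{4q},$$
so $\int F^q\ge3/(8m\sqrt q)$. The probability density $\Phi=F^q/\int F^q$ therefore satisfies, for $x>0$,
$$\int_{\|\theta\|\ge x}\Phi\le\frac{8\sqrt q}{3(2q-1)}(2mx)^{1-2q}\le2(2mx)^{1-2q}. \tag{4}$$

Let $g=\Phi*\mathbf 1_{\{\|\theta\|\le1/m\}}$. This is an even trigonometric polynomial of degree at most $q(m-1)$. It takes values in $[0,1]$, has integral $2/m$, and has total variation at most $2$. By (4),
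$$g(\theta)\le2(m\|\theta\|)^{1-2q}\qquad\text{for }\|\theta\|\ge2/m. \tag{5}$$

Taking $x=1/m$ in (4) gives $\int_{\|\theta\|\le2/m}g\ge3/(2m)$. By Cauchy–Schwarz,
$$v:=\int g^2\ge\frac1{2m}.$$
Put $r(\tau)=\int g(\theta)^2\mathrm e(\tau\theta)\,d\theta$. Since $g^2$ has total variation at most $4$, we have
$$|r(\tau)|\le\min\Big(v,\frac1{|\tau|}\Big)\le v\min\Big(1,\frac{2m}{|\tau|}\Big)\qquad(\tau\neq 0). \tag{6}$$

**Leakage between bands.** Let $\Delta=20/(\rho m)$, and let $\Theta\subset\mathbb T$ be a set whose points are at least $\Delta$ apart. Take distinct $a,a'\in\Theta$. Every $\theta$ is at distance at least $\|a-a'\|/2$ from one of them, so (5) gives
$$I(a,a'):=\int g(\theta-a)g(\theta-a')\,d\theta\le\frac8m\Big(\frac{m\|a-a'\|}2\Big)^{1-2q}.$$
On each side of $a$, the $i$th nearest point of $\Theta$ is at distance at least $i\Delta$. As $q\ge2$,
$$\sum_{a'\ne a}I(a,a')\le\frac{16}m\sum_{i\ge1}\Big(\frac{10i}\rho\Big)^{1-2q}\le40\,\rho\,10^{1-2q}v\le\frac\rho2e^{-q}v. \tag{7}$$

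**Choice of the frequencies.** Set
$$k=\lceil32\rho^{-2}\log(9m^2/\rho)\rceil,\qquad K=\Big\lfloor\frac{\rho}{32\Delta k}\Big\rfloor .$$
Then $K\le m\le\ell$. Also $K$ is at least a constant multiple of $m/\log m$, and hence of $\varphi(\ell/q)$, with constants depending on $\rho$.

Draw frequencies $\theta_{n,j}$, for $n\le K$ and $j\le k$, one after another. Each is uniform among the values that keep all the points $\pm\theta_{n,j}$ drawn so far at least $\Delta$ apart. At every step the forbidden set has measure at most $4\Delta Kk\le\rho/8$.

For an integer $\tau\ne0$, the function $\cos(2\pi\tau\theta)$ has integral zero. So the conditional mean of $\cos(2\pi\tau\theta_{n,j})$, given the earlier draws, is at most $\frac{\rho/8}{1-\rho/8}\le\rho/4$ in absolute value. By the Azuma–Hoeffding inequality, the bound
$$\Big|\sum_{j=1}^k\cos(2\pi\tau\theta_{n,j})\Big|\le\frac{k\rho}2 \tag{8}$$
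fails with probability at most $2e^{-k\rho^2/32}\le2\rho/(9m^2)$. There are at most $4m^2/\rho$ pairs $(n,\tau)$ with $1\le\tau\le4m/\rho$. We can thus fix an outcome for which (8) holds for all these pairs.

**The shapes.** Define
$$V_n(\theta)=\sum_{j=1}^k\big(g(\theta-\theta_{n,j})+g(\theta+\theta_{n,j})\big).$$
This function is real and even, so its Fourier coefficients are real. They occupy at most $2q(m-1)+1\le\ell$ consecutive positions. We shift and normalize them to obtain $w_n$. Since $g\ge0$, we have $\int V_n^2\ge2kv$.

By (7), the integral $\int V_n^2\,\mathrm e(\tau\theta)\,d\theta$ differs from
$$2r(\tau)\sum_j\cos(2\pi\tau\theta_{n,j})$$
by at most $k\rho e^{-q}v$. For $\tau\neq0$ the displayed term is at most $k\rho v$ in absolute value. This follows from (6) and (8) when $|\tau|\le4m/\rho$, and from (6) alone otherwise. Dividing by $2kv$ gives $\rho(w)\le\rho$.

Finally, (7) gives
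$$\sum_{n'\ne n}\varepsilon_{nn'}\le\frac1{2kv}\sum_{n'\ne n}\int V_nV_{n'}\le\frac\rho2e^{-q}.\qquad\square$$

### 5.2 Proof of Theorem 1

Condition (2) gives $L\ge\frac12\log(2\ell)\ge\log2$. Consider a family with $\rho(w)\le\rho$ and $\varepsilon(w)\le\varepsilon$, and let
$$\Gamma_{nn'}(\theta)=W_n(\theta)^*W_{n'}(\theta)=\sum_{|\tau|<\ell}R_{nn'}(\tau)\mathrm e(\tau\theta).$$
Then $\Gamma_{nn}=P_n$ and $\int P_n=1$. For $s\ge0$ and $n\ne n'$, the bounds on the coefficients give
$$|P_n^{(s)}|\le2\ell(2\pi\ell)^s,\qquad|\Gamma_{nn'}|\le2\ell\varepsilon,\qquad\int|\Gamma_{nn'}|^2\le2\ell\varepsilon^2. \tag{9}$$
Put $d=3\ell\varepsilon\sqrt E=3\ell e^{-L}$.

The first lemma shows that a typical spectrum exceeds $d$ only on a small set, and that much of its mass lies in high peaks.

**Lemma 1.** *For every $h>0$,*
$$\sum_n|\{P_n\ge d\}|\le2E,\qquad\sum_n\int_{\{P_n\le h\}}P_n\le Eh+N\varepsilon\sqrt{2E\ell}.$$

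*Proof.* We use Welch's argument at each frequency: a Gram matrix $A$ of vectors in $\mathbb C^E$ satisfies $(\operatorname{tr}A)^2\le E\|A\|_F^2$.

Suppose that $p$ indices satisfy $P_n(\theta)\ge d$. After normalization, the corresponding vectors $W_n(\theta)$ have inner products at most $2\ell\varepsilon/d=2/(3\sqrt E)$ in modulus. Thus $p^2\le Ep+4p^2/9$, so $p\le2E$. Integrating over $\theta$ gives the first bound.

Next let $S(\theta)$ be the sum of those $P_n(\theta)$ that are at most $h$, and let $Z(\theta)=\sum_{n\ne n'}|\Gamma_{nn'}(\theta)|^2$. The Gram inequality gives $S^2\le E(hS+Z)$, hence $S\le Eh+\sqrt{EZ}$. By (9) and Cauchy–Schwarz, $\int\sqrt Z\le N\varepsilon\sqrt{2\ell}$. This gives the second bound. $\square$

The second lemma shows that high peaks are wide. It is a Remez-type estimate in the spirit of [8], and we prove it directly.

**Lemma 2.** *Let $L\ge4$, let $P$ be one of the spectra, and let $I$ be a closed interval of length $0<u\le L/(400\ell)$. If $\max_IP>9\ell e^{-L/4}$, then $|I\cap\{P\ge d\}|\ge u/2$.*

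*Proof.* Let $s=\lfloor L/4\rfloor$. Then $s\ge L/8$, so $u\le s/(50\ell)$.

If the conclusion fails, the closed set $I\cap\{P\le d\}$ has measure at least $u/2$. Selecting points greedily from the left, we find $x_1<\dots<x_s$ in this set with $x_{i+1}-x_i\ge u/(2s)$.

On $I$, the absolute values of the Lagrange basis polynomials for these nodes have sum at most
$$\sum_{i=1}^s\frac{(2s)^{s-1}}{(i-1)!\,(s-i)!}=\frac{(4s)^{s-1}}{(s-1)!}\le(4e)^s\le e^{3L/4}.$$
By (9), the interpolation remainder is at most
$$\frac{2\ell(2\pi\ell u)^s}{s!}\le2\ell\Big(\frac{2\pi e}{50}\Big)^s\le2\ell e^{-s}.$$
Hence $\max_IP\le de^{3L/4}+2\ell e^{-s}\le(3+2e)\ell e^{-L/4}$. Since $3+2e<9$, this is a contradiction. $\square$

The third lemma shows that there are many peaks. It uses Dirichlet's box principle.

**Lemma 3.** *Divide $\mathbb T$ into $J$ equal arcs, and let $P$ be one of the spectra. Suppose that the integral of $P$ over some $k$ of the arcs is at least $\rho+\kappa/2$. Then*
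$$k\ge\frac{\log(2+J)}{4\log Q},\qquad\text{where }Q=\lceil16\pi/\kappa\rceil.$$

*Proof.* Let $\theta_1,\dots,\theta_k$ be the centers of these arcs. Divide $\mathbb T^k$ into $Q^k$ boxes of side $1/Q$. There is a set $U$ of at least $J/Q^{k+1}$ integers $t\in[0,J/Q]$ for which the points $(t\theta_1,\dots,t\theta_k)$ all lie in one box.

For $t,t'\in U$ and $\theta$ in any of the $k$ arcs,
$$\|(t-t')\theta\|\le\frac1Q+\frac JQ\cdot\frac1{2J}\le\frac2Q.$$
The nonnegative function
$$\psi(\theta)=\Big|\frac1{\#U}\sum_{t\in U}\mathrm e(t\theta)\Big|^2=\frac1{(\#U)^2}\sum_{t,t'\in U}\cos\big(2\pi(t-t')\theta\big)$$
is therefore at least $1-4\pi/Q\ge1-\kappa/4$ on these arcs. The nonconstant Fourier coefficients of $P$ are at most $\rho$ in modulus, so
$$\rho+\frac\kappa4\le\Big(\rho+\frac\kappa2\Big)\Big(1-\frac\kappa4\Big)\le\int P\psi\le\frac1{\#U}+\rho .$$
Thus $\#U\le4/\kappa\le Q$, and $J\le Q^{k+2}$. As $k\ge1$, we get $2+J\le Q^{k+3}\le Q^{4k}$. $\square$

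**Upper bound.** Let $\nu=N/E$ and $h=\kappa\nu/4$. By Lemma 1 and (2), the average over $n$ of
$$\int_{\{P_n\le h\}}P_n+\frac{\kappa\nu}8\,|\{P_n\ge d\}|$$
is at most $\kappa/2+\varepsilon\sqrt{2E\ell}\le1-\rho-\kappa/2$. Some spectrum $P$ therefore satisfies
$$\int_{\{P>h\}}P\ge\rho+\frac\kappa2,\qquad|\{P\ge d\}|\le\frac8{\kappa\nu}. \tag{10}$$

Suppose first that $h\le9\ell e^{-L/4}$. We have $\log(2+\ell/L)\le\log(4\ell)\le3L$, so $\varphi(\ell/L)\ge\ell/(3L^2)$. Also $e^{-L/4}\le32/L^2$. Hence $\nu=4h/\kappa\le C\kappa^{-1}\varphi(\ell/L)$, as required.

Suppose now that $h>9\ell e^{-L/4}$. Since $P$ exceeds $h$ somewhere and $P\le2\ell$, we have $L>4$. Divide $\mathbb T$ into $J=\lceil400\ell/L\rceil$ equal arcs, and let $k$ be the number of arcs that meet $\{P>h\}$.

Lemma 2 and the second inequality in (10) give $k/(2J)\le8/(\kappa\nu)$. The first inequality in (10) allows us to apply Lemma 3. Together they give
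$$\nu\le\frac{16J}{\kappa k}\le\frac{64\log Q}\kappa\cdot\frac J{\log(2+J)}\le C_\kappa\,\varphi(\ell/L).$$

**Lower bound.** Take $q=\lceil2L\rceil+1$, so that $2\le q\le5L$. Proposition 1 gives scalar shapes $f_1,\dots,f_K$ with $c_\rho\varphi(\ell/L)/5\le K\le\ell$. Their autocorrelation sidelobes are at most $\rho$, and their cross-correlations are at most $e^{-2L}/2$.

If $E\le8\ell$, then $\sqrt E\le2e^L$. Hence $e^{-2L}/2\le e^{-L}/\sqrt E=\varepsilon$, and the direct sum has the required size.

If $E>8\ell$, choose a power of four $E'\in(E/4,E]$. We use the Kerdock construction [2, 3]: for such $E'$, the space $\mathbb R^{E'}$ has $E'/2+1$ orthonormal bases such that vectors from different bases have inner product $\pm1/\sqrt{E'}$. Since $E'/2>\ell\ge K$, we can assign a different basis to each $f_i$.

Take all shapes $t\mapsto f_i(t)u$, where $u$ runs through the basis assigned to $f_i$. Two different shapes with the same $i$ have zero cross-correlation. For different $i$, the cross-correlation is at most $e^{-2L}/(2\sqrt{E'})\le\varepsilon$. The autocorrelations are unchanged, and there are $KE'\ge KE/4$ shapes. $\square$

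### 5.3 Proof of Corollary 1

Write $M=\log(E\ell)$.

For the lower bound, apply Proposition 1 with $\rho=1/4$ and $q=\lceil M\rceil+1\le4M$, and take the direct sum. Its size satisfies $cE\varphi(\ell/M)\le N\le E\ell$. Moreover $2\rho(w)+4N\varepsilon(w)\le1/2+1/e<1$.

For the upper bound, suppose first that $N\le\max(E,\sqrt{2E\ell})$. If $E\ge2\ell$, then $N\le E$. If $E<2\ell$, then $M\le3\log\ell$, and so $N\le E\sqrt{2\ell}\le CE\varphi(\ell/M)$.

In the remaining case, (1) allows us to apply Theorem 1 with $\rho=1/2$, $\kappa=1/4$ and $\varepsilon=1/(4N)$. Here
$$e^L=\frac{4N}{\sqrt E}\ge\max(\sqrt E,\sqrt\ell)\ge(E\ell)^{1/4}.$$
Hence $N\le CE\varphi(4\ell/M)\le4CE\varphi(\ell/M)$. $\square$

### 5.4 Proof of Theorem 2

The next lemma is the standard argument that solves the Lasso on the true support and then checks the optimality conditions [4, 17]. We use a cumulative correlation parameter, following Tropp [16].

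**Lemma 4.** *If $\rho(w)\le1/8$ and $\mu(w)\le1/16$, then the family has the Lasso guarantee of Theorem 2(1).*

*Proof.* Let $S=\operatorname{Supp}(a^\star)$ and $G=H^\top H$. Each neuron has at most two spikes within distance $\ell-1$ of a given time, and its own spikes do not overlap. Therefore
$$\sum_{j\in S\setminus\{i\}}|G_{ij}|\le2\mu(w)\le\frac18\quad(i\in S),\qquad\sum_{j\in S}|G_{ij}|\le2\rho(w)+2\mu(w)\le\frac38\quad(i\notin S).$$
In particular, $G_{SS}$ is invertible.

Let $\tilde a$ minimize the Lasso criterion among vectors supported on $S$. Its optimality conditions give $\|G_{SS}(\tilde a-a^\star)_S\|_\infty\le z+\lambda=4z$. Thus $\|\tilde a-a^\star\|_\infty\le32z/7<5z$. For $i\notin S$,
$$|h_i^\top(y-H\tilde a)|\le z+\frac38\cdot\frac{32z}7=\frac{19z}7<\lambda .$$
So $\tilde a$ solves the full problem.

All Lasso solutions have the same residual. The strict inequality forces them to vanish outside $S$, and the invertibility of $G_{SS}$ then gives uniqueness. For binary trains and $z\le1/5$ the error is less than $1$, so no spike is lost. $\square$

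Part 1 follows from Lemma 4, applied to the direct sum of the shapes of Proposition 1 with $\rho=1/8$ and $q=2$.

We prove the converse in a local form, which is needed for arrays. It combines a Gaussian packing argument with Šidák's inequality [14]: for a centered Gaussian vector $(X_i)$,
$$\mathbb P(|X_i|\le z\text{ for all }i)\ge\prod_i\mathbb P(|X_i|\le z).$$
Gluskin [6] used this inequality in a similar way to bound volumes of intersections of slabs.

**Lemma 5.** *Suppose that $N_0\ge 1$ of the shapes are supported on the same $E_0$ electrodes. Put $x=N_0\log\ell/(E_0\ell)$.*

*(i) If the whole family is sortable at level $z\le1$, and at most $4N_0$ shapes are nonzero on these electrodes, then $x\le C\log(2/z)$.*

*(ii) Under the hypothesis of Theorem 2(3), $x\le C\log\big(2+1/(\sigma^2\log\ell)\big)$.*

*Proof.* Consider the $\ell^{N_0}$ trains in which each of the $N_0$ neurons fires exactly once, at a time in $\{1,\dots,\ell\}$, and all other neurons are silent. Their signals are supported on a block of $D=E_0(2\ell-1)$ coordinates.

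Subtract the mean of these signals, and call the resulting vectors $X_a$. For a uniformly chosen train the firing times are independent, so the mean of $\|X_a\|_2^2$ is at most $N_0$. Hence at least half of the trains satisfy $\|X_a\|_2^2\le2N_0$.

Let $f_\sigma$ be the centered Gaussian density with covariance $\sigma^2I_D$, and put $s^2=\sigma^2+N_0/(E_0\ell)$. By Cauchy–Schwarz,
$$\frac{\|y\|_2^2}{s^2}\le\frac{\|y-X_a\|_2^2}{\sigma^2}+\frac{\|X_a\|_2^2}{s^2-\sigma^2}.$$
For the trains in the selected half, this gives $f_\sigma(y-X_a)\le(s/\sigma)^De^{E_0\ell}f_s(y)$.

Suppose that a possibly randomized decoder recovers each train with probability at least $p$ when the block is observed in noise of density $f_\sigma$. Multiply the last inequality by the probability that the decoder outputs $a$ at $y$. Integrating over $y$ and summing over the selected half gives $p\,\ell^{N_0}/2\le(s/\sigma)^De^{E_0\ell}$. Therefore
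$$\log\frac{p\,\ell^{N_0}}2\le E_0\ell\left[1+\log\Big(1+\frac{N_0}{E_0\ell\sigma^2}\Big)\right]. \tag{11}$$

For (i), put Gaussian noise of variance $\sigma^2=z^2/(2\log(32\ell))$ on the block, and no noise elsewhere. At most $8N_0\ell$ columns of $H$ meet the block. For each of them,
$$\mathbb P(|h_{n,t}^\top\xi|>z)\le e^{-z^2/(2\sigma^2)}=\frac1{32\ell}.$$
By Šidák's inequality, $\|H^\top\xi\|_\infty\le z$ with probability at least $(1-\frac1{32\ell})^{8N_0\ell}\ge(3/4)^{N_0}$. So (11) holds with $p=(3/4)^{N_0}$.

For $\ell\ge2$ we have $\log(3\ell/4)\ge\frac12\log\ell$ and $\log(32\ell)\le6\log\ell$. Hence
$$\frac x2\le2+\log\Big(1+\frac{12x}{z^2}\Big)\le2+\log(1+12x)+2\log\frac1z ,$$
which implies (i).

For (ii), the observations outside the block are independent of the train, so they only randomize the decoder. Inequality (11) with $p=1/2$ gives
$$x\le2+\log(1+x)+\log\Big(1+\frac1{\sigma^2\log\ell}\Big),$$
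which implies (ii). $\square$

Parts 2 and 3 of the theorem are the case $N_0=N$, $E_0=E$. $\square$

### 5.5 Proof of Theorem 3

In this proof, constants may depend on the fixed parameters, and $E$ is large. Put $\Lambda=\log E/\log\log E$. If $X$ is a Poisson variable with fixed positive mean and $a>0$ is fixed, Stirling's formula gives $\mathbb P(X\ge a\Lambda)=E^{-a+o(1)}$. Consequently, with probability tending to $1$:

- **(A)** every electrode has at most $2\Lambda$ neurons within distance $5r_0$;
- **(B)** some electrode has at least $N_0=\lceil\Lambda/2\rceil$ neurons within distance $\min(r_0,\delta)/3$.

For (A) we use a union bound. For (B) we use the independence of the counts in $E$ disjoint discs. We now work on these two events.

**Necessary lengths.** Take $N_0$ neurons given by (B). Their shapes are supported on the electrodes within distance $2r_0$ of the crowded electrode. The number $E_0$ of such electrodes is bounded by a constant. Any neuron seen by one of them is within $3r_0$ of the crowded electrode. By (A), there are at most $2\Lambda\le4N_0$ such neurons.

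If the family is sortable at level $z$, Lemma 5(i) gives $\Lambda\le C\ell/\log\ell$. This forces $\ell>c\log E$.

Suppose instead that (1) holds and that $\ell\le c\log E\log\log E$, with $c\le1$. Put $\varepsilon=1/(4\mathcal N)$. Then $\varepsilon\sqrt{2E_0\ell}\le1/4$ and $\log(1/(\varepsilon\sqrt{E_0}))\ge\log\log E$. Theorem 1, applied to the $N_0$ shapes with $\rho=1/2$ and $\kappa=1/4$, gives
$$\Lambda/2\le CE_0\,\varphi(c\log E)\le2cCE_0\Lambda .$$
This is impossible if $c$ is small enough.

**Sufficient lengths.** By (A), a greedy coloring with $\lceil2\Lambda\rceil$ colors gives different colors to any two neurons at distance less than $4r_0$. If $\ell\ge Cq\log E$, Proposition 1 with $\rho=1/8$ supplies one scalar shape $f_i$ for each color $i$.

Give a neuron $n$ of color $i$ the shape $w_n(t)=f_i(t)u_n$, where $u_n$ is any unit vector supported on the electrodes in its range. The neurons that share an electrode with $n$ are at distance less than $2r_0$ from it. Their colors therefore differ from each other and from that of $n$. Hence
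$$\rho(w)\le\frac18,\qquad\varepsilon(w)\le\mu(w)\le\frac{e^{-q}}8 .$$
With $q=2$, Lemma 4 gives part 1. With $q=\lceil3\log\log E\rceil$, we have $4\mathcal N\varepsilon(w)\to0$, which gives part 2. $\square$

## 6 Conclusion

For the best shapes and $E$ polynomial in $\ell$, the correlation condition of [4] accommodates order $E\ell/\log^2\ell$ neurons. This is far beyond the square-root limit of a single coherence parameter. Replacing $N\varepsilon$ by a sum of cross-correlations gains one logarithm. No further gain in order is possible for a decoder that must recover every refractory train at a fixed noise level.

These are statements about orders of magnitude, and our constants are too weak to give useful numbers at physiological spike lengths. The upper bounds on $N$ apply to all shapes. The combs show that these bounds are sharp, but they are not models of action potentials. We leave open the dependence of Theorem 1 on $\rho$ as $\rho\to0$, and the behavior of $N_{\max}$ near the Welch level, where (2) fails.
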